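# Forgetting Without Regenerating: Mixing Times of Lost-Sales Inventory Systems with Lead Times

Claude

*Autonomous unpublished manuscript*

We study how long a periodic-review lost-sales inventory system with lead time $L$, run under a base-stock policy, takes to forget its initial state. Existing bounds wait for $L$ consecutive periods without a stockout. We find the exact exponential rate of this waiting time. The rate is positive whenever the base-stock level is a fixed fraction below mean lead-time demand. We then prove that the system nevertheless forgets in polynomial time. For every demand distribution with finite mean, and every base-stock level bounded away from the threshold of ergodicity, all initial states merge within $O(L^4\log^2L)$ periods. For exponential demand the mixing time is $L^{5/2}$ up to logarithmic factors, in particular under the optimal base-stock level. This is one case of a cubic law in the stock deficit, which we also prove for every light-tailed demand distribution when the deficit is moderate. The proofs use a *distribution-free influence inequality* and an exactly solvable *two-path system*.

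*Key words:* inventory, lost-sales, lead time, base-stock policy, mixing time, coupling, first-passage percolation

## 1. Introduction

Under backlogging, a base-stock system forgets its past after one lead time, because its pipeline consists of the last $L$ demands. Under lost sales, the pipeline consists of the last $L$ sales. Each sale returns as a delivery and limits later sales, so irregularities echo from one lead time to the next (Hu (2026) discusses the cost of this effect). The duration of the echo governs how soon steady-state formulas apply, how long a simulation must warm up, and how fast the system recovers from a disruption.

Huh et al. (2009) proved that the system is uniformly ergodic. Their argument waits for a long run of low demands, and the resulting bound is exponential in $L$. Zhang et al. (2020) built their simulated cycle-update (SCU) learning algorithm on a related *triggering event*, namely $L$ consecutive periods without a stockout. Their regret constant is also exponential in $L$, although triggering events were frequent in their experiments. They left open how long the wait really is and whether the exponential dependence is needed.

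Agrawal and Jia (2022) obtained regret polynomial in $L$ with a different algorithm. They used the fact that cumulative sales depend little on the initial state. This controls linear costs, but it does not control the distribution of the state or quantities such as the stockout frequency. Later learning algorithms include those of Li et al. (2023) and Amiri et al. (2026). To our knowledge, no subexponential bound on the mixing time was known when the base-stock level is a fixed fraction below mean lead-time demand.

### 1.1. Main Results and Contributions

(a) **Regeneration is exponentially slow.** We bound the mean time between triggering events on both sides by the distribution function of lead-time demand (Theorem 1). The bounds give its exact exponential rate. They also show that the regret constant of SCU really is exponential in $L$ (Corollary 1).

(b) **Mixing is polynomially fast for all demand distributions.** Copies of the system that face the same demands become identical within $O(L^4\log^2L)$ periods (Theorem 2). No density or higher moment is required. At least $cL^2$ periods are needed when the base-stock level is a fixed fraction below mean lead-time demand.

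(c) **The mixing time obeys a cubic law.** Suppose the base-stock level falls short of mean demand over $L+1$ periods by $z$ standard deviations of one-period demand. The mixing time is then $z^3/\sqrt L$ up to logarithmic factors (Theorem 3). We prove this for exponential demand with $z$ between roughly $L^{1/2}$ and $L$, and for every light-tailed demand with $z$ between roughly $L^{1/2}$ and $L^{2/3}$.

### 1.2. Outline and General Notation

Section 2 defines the model, and §3 rewrites it as a shortest-path problem on a ring. Section 4 states and proves the results, and §5 concludes. The lemmas are proved in the Appendix.

We write $\operatorname{osc}f=\max f-\min f$. The positive constants $c$ and $C$ may change from line to line. They may depend on the demand distribution and on parameters declared fixed, but not on the lead time, the base-stock level or the initial state.

## 2. Model Description

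Demands $D_1,D_2,\dots$ are i.i.d. copies of $D\ge0$, with mean $\mu\in(0,\infty)$ and essential infimum $d$. The lead time is $L\ge1$ and the base-stock level is $S>0$. Put
$$n=L+1,\qquad r=S/n.$$
Each order replaces the previous period's sales. The on-hand inventory $I_t$ and the sales $s_t$ therefore satisfy
$$I_t=S-\sum_{j=1}^L s_{t-j},\qquad s_t=\min\{D_t,I_t\}.$$
The state $\mathbf x_t=(s_{t-L+1},\dots,s_t)$ is a Markov chain on $\{\mathbf x\in\mathbb R_+^L:\sum_j x_j\le S\}$. We consider three times.

- The *triggering time* $R$ is the first $t\ge L$ such that $D_u<I_u$ for $u=t-L+1,\dots,t$.
- The *mixing time* $t_{\rm mix}$ is the least $t$ for which the laws of $\mathbf x_t$ from any two initial states are within $1/4$ in total variation.
- The *coupling time* $t_{\rm coup}$ is the least $t$ for which, with probability at least $3/4$, the demands $D_1,\dots,D_t$ send all initial states to the same state.

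Clearly $t_{\rm mix}\le t_{\rm coup}$. After $j\,t_{\rm coup}$ periods, all states have merged with probability at least $1-4^{-j}$. If $S<nd$, the chain never mixes: a state in which the on-hand stock and all pipeline orders are below $d$ simply rotates.

## 3. The Ring Representation

### 3.1. Profiles

Cumulative sales satisfy $Y_t=\min\{Y_{t-1}+D_t,\ Y_{t-n}+S\}$. Define the *profile* $y_t$ on the ring $\mathbb Z_n$ by $y_t(v\bmod n)=Y_v-rv$ for $t-n<v\le t$. Sites are always read modulo $n$. In period $t$ only site $t$ changes:
$$y_t(t)=\min\{y_{t-1}(t),\ y_{t-1}(t-1)+D_t-r\}.\tag{1}$$
The second term is strictly smaller exactly when $D_t<I_t$.

The $n$ *gaps* $g_t(i)=y_t(i)-y_t(i-1)+r$ are the last $L$ sales together with $I_{t+1}$. They are nonnegative and sum to $S$. Thus states correspond to profiles with nonnegative gaps, modulo additive constants, and $\operatorname{osc}y_t<S$.

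Recursion (1) is monotone, and it commutes with adding constants and with taking minima. Hence $\operatorname{osc}(y_t-y'_t)$ is nonincreasing for any two solutions. Every profile can be written as $y=\min_u\{y(u)+e^u\}$, where $e^u(i)=r\cdot((u-i)\bmod n)$. So all states have merged once the $n$ *extreme profiles* $e^u$ have.

### 3.2. Paths

A *path* over $(s,t]$ is a sequence of sites $\gamma_s,\dots,\gamma_t$. It has an *opportunity* in period $u$ if $\gamma_{u-1}=u-1$. It then either *steps* to site $u$ at cost $D_u-r$, or *waits* at no cost. In all other periods it stays where it is.

The next opportunity comes one period after a step and $n$ periods after a wait. A path with $N$ steps and $k$ waits therefore satisfies
$$|N+nk-(t-s)|<n.\tag{2}$$
Iterating (1) gives
$$y_t(i)=\min\{y_s(\gamma_s)+\operatorname{cost}(\gamma):\gamma_t=i\}.\tag{3}$$

A minimizer in (3) is *optimal for* $y_t(i)$. A *geodesic* is a cheapest path between its endpoints that has the fewest steps among such paths. Subpaths of geodesics are geodesics, and optimal paths can be chosen to be geodesics. Two paths *meet* if they occupy the same site at the same time.

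Let $M_1^S(s,t)$ be the least cost of any path over $(s,t]$. Let $M_2^S(s,t)$ be the least total cost of two such paths that never meet.

## 4. Analysis and Discussions

### 4.1. Main Results of the Paper

Let $F_m=\mathbb P(D_1+\dots+D_m<S)$ and $\Lambda(r)=\sup_{\theta\ge0}\{-\theta r-\log\mathbb Ee^{-\theta D}\}$.

**Theorem 1.** *For every initial state,*
$$\frac1{2F_L}\le\mathbb E[R]\le\frac{2L(L+1)}{F_{L+1}}.$$
*In particular, for fixed $r\in(d,\mu)$ we have $\mathbb E[R]=e^{\Lambda(r)L+o(L)}$, with $\Lambda(r)>0$.*

The SCU algorithm searches a range $[n\underline D,n\bar D]$ that contains the optimal level. It changes its level only at triggering events of a system with level $n\underline D$.

**Corollary 1.** *Fix $d<\underline D<\mu<\bar D$ and positive unit holding and penalty costs $h$ and $p$. If SCU starts at level $n\bar D$ and has expected regret at most $K\sqrt T$ for all $T$, then $K\ge e^{\Lambda(\underline D)L/2-o(L)}$.*

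Zhang et al. (2020) report waiting times for gamma demand with shape 3 and mean 10, with a level of about $9L$. There $\Lambda(9)\approx0.016$, so the exponential factor is barely visible for $L\le20$.

**Theorem 2.** *Fix any demand distribution and any $r_0>d$. For all $L\ge1$ and all $S\ge nr_0$,*
$$t_{\rm mix}\le t_{\rm coup}\le Cn^4\log^2n.$$
*If also $S\le nr_1$ for a fixed $r_1<\mu$, then $t_{\rm mix}\ge cn^2$.*

Consequently, coupling from the past (Propp and Wilson 1996), applied to the extreme profiles, samples the stationary distribution exactly in expected polynomial time.

**Theorem 3.** *Let $D$ have standard deviation $\sigma>0$, put $z=(n\mu-S)/\sigma$, and fix $\eta>0$. Suppose that either*

*(i) $D$ is exponential and $n^{1/2+\eta}\le z\le(1-\eta)n$, or*

*(ii) $\mathbb Ee^{\theta D}<\infty$ for some $\theta>0$, and $n^{1/2+\eta}\le z\le n^{2/3-\eta}$.*

*Then, for all large $L$,*
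$$c\,\frac{z^3}{\sqrt n}\,(\log n)^{-3/2}\le t_{\rm mix}\le t_{\rm coup}\le C\,\frac{z^3}{\sqrt n}\,(\log n)^{1/2}.$$

Case (i) covers the optimal level $S^*$ for fixed $h$ and $p$. Take $\mu=1$. By Lemma 4 below, the long-run cost at a fixed $r\in(0,1)$ tends to $hr^2/(1-r)+p(1-r)$. The cost is convex in $S$ (Janakiraman and Roundy 2004), so $S^*/n\to1-\sqrt{h/(h+p)}$. The optimal base-stock system therefore mixes in $L^{5/2+o(1)}$ periods, although it regenerates only once in $e^{\Theta(L)}$ periods.

### 4.2. Building Blocks for the Analysis

The first lemma holds for every demand sequence.

**Lemma 1.** *(a) The step counts of two paths over the same interval differ by less than $n$ if the paths never meet. They differ by at most $2n$ if both paths are geodesics for the same level.*

*(b) Let $y$ and $y'$ be solutions at levels $S$ and $S+\delta$, where $\delta\ge0$. If an optimal path for $y_t(i)$ meets an optimal path for $y'_t(j)$, then*
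$$y_t(j)-y_t(i)\le y'_t(j)-y'_t(i)+\delta.$$

The next two lemmas drive Theorem 2. Let $\mathbf D^{(t)}$ be the demand sequence with $D_t$ replaced by an independent copy $D'_t$, and let $g^{(t)}_T$ be the resulting gaps at time $T$.

**Lemma 2.** *For every demand distribution, initial state and $T$,*
$$\sum_{t=1}^T\mathbb E\,\|g_T-g_T^{(t)}\|_1\le6S\sqrt{T\log n}.$$

**Lemma 3.** *Let $D$ be nondegenerate and $r_0>d$. There are $\delta,c>0$ with the following property. For all large $n$, all $S\ge nr_0$, all $T\ge n^3$ and any initial state, there is a site $i$ such that, with probability at least $1/2$, every optimal path for $y_T(i)$ has $N\ge cT/n$ steps, of which at least $cN$ occur in periods with $D_t\ge d+2\delta$.*

The last three lemmas concern exponential demand with mean 1, where $z=n-S$ satisfies $\frac12n^{1/2+\eta}\le z\le(1-\eta)n$ and $n$ is large. We put $\omega=C_0\sqrt{n\log n}$ for a sufficiently large constant $C_0\ge1$. All $o(1)$ terms are uniform in $z$.

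**Lemma 4.** *The density proportional to $e^{-\sum_jx_j}$ is stationary. Under it, $\mathbb P(\operatorname{osc}y_t>\omega)\le n^{-20}$. The mean sales $\rho=\rho(S)$ and the on-hand inventory $I$ satisfy*
$$r-\rho=\frac{\mathbb EI-r}{L},\qquad \frac Sz-\frac{Cn^2}{z^3}\le\mathbb EI=(1+o(1))\frac Sz,\qquad \rho''(S)=-\frac{2+o(1)}{z^3}.$$

**Lemma 5.** *There are random symmetric arrays $a_t(i,j)$, $i\ne j\in\mathbb Z_n$, with $a_0$ independent of the demands, such that:*

*(a) for $s\le t$, $a_t(i,j)$ is the minimum of $a_s(\gamma_s,\gamma'_s)+\operatorname{cost}(\gamma)+\operatorname{cost}(\gamma')$ over pairs of paths that end at $i$ and $j$ and never meet;*

*(b) $\mathbb P(\operatorname{osc}a_t>\omega)\le n^{-20}$;*

*(c) the increments of $t\mapsto a_t(t-1,t)$ are at most $n$ in absolute value and have mean $2(\rho-r)+\Gamma$, where*
$$\Gamma=\frac{-S^2\rho''(S)}{L(1-\rho)(1+\mathbb EI)}=(2+o(1))\frac{S^2}{nz^3}.$$

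Thus $\Gamma$ is the exact price per period of keeping two paths apart.

**Lemma 6.** *Let $D_{i,j}$ be i.i.d. exponential with mean 1, and let $W(N,k)$ be the minimum of $\sum_{j=1}^ND_{i(j),j}$ over $0\le i(1)\le\dots\le i(N)\le k$. Put $\kappa=z/S$, $H=S^2/(nz)$ and $\chi=(n/z)^2-1$. If $0<\theta\le\kappa/2$ and $k+1\le(\kappa/\theta)^3$, then*
$$\mathbb E\,e^{-\theta[W(N,k)-rN+H(k+1)]}\le\exp\left(3-\tfrac12r^2\theta^2\,|N-\chi(k+1)|\right).$$

### 4.3. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* If $L$ consecutive periods have no stockout, their demands are all sold and sum to less than $S$. Hence $\mathbb P(R\le t)\le tF_L$, and $\mathbb E[R]\ge\sum_{t\ge0}(1-tF_L)^+\ge1/(2F_L)$.

For the upper bound, let $\tau$ be the first $t\ge0$ with $y_t(t)\le\min y_0$. Values in (1) never increase, so $\tau\le L$. At time $\tau$, site $\tau$ minimizes $y_\tau$. Suppose that $\sum_{j=1}^k(D_{\tau+j}-r)<0$ for $k=1,\dots,n$. Induction on (1) then shows that periods $\tau+1,\dots,\tau+L$ have no stockout.

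Any $n$ numbers with a negative sum have a cyclic shift whose partial sums are all negative (the cycle lemma; see Spitzer 1956). The event above therefore has probability at least $F_n/n$. So from every state, a triggering event occurs within $2L$ periods with probability at least $F_n/n$, which gives the upper bound. The last assertion follows from Cramér's theorem. **Q.E.D.**

*Proof of Corollary 1.* Take $T=\lfloor e^{(\Lambda(\underline D)-\epsilon)L}\rfloor$ for a small $\epsilon>0$. With probability $1-o(1)$, there is no triggering event by time $T$ and total demand is at most $(\mu+\bar D)T/2$. On that event the leftover stock in each period $t>L$ is at least $n\bar D-\sum_{j=0}^LD_{t-j}$, so SCU pays at least $cnT$.

The optimal level has long-run cost at most $p\mu$, the cost of never ordering. Its expected $T$-period cost is $hS^*T+p\mu T-(nh+p)\mathbb E\sum_{t\le T}s_t+O(n^2)$. By (3), the initial state changes cumulative sales by $O(n)$. This cost is thus at most $p\mu T+O(n^2)$. For large $L$ the regret exceeds $T$, so $K\ge\sqrt T$. **Q.E.D.**

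### 4.4. Proof of Theorem 2

If $S\ge4n\mu$, then $D_1+\dots+D_{2L}<S$ with probability at least $1/2$. On that event no state has a stockout in periods $L+1,\dots,2L$, so $t_{\rm coup}\le4L$. All states also merge whenever $2L$ consecutive demands are below $r_0$, which settles degenerate demand and bounded $n$. We may therefore assume that $S\le4n\mu$, that $D$ is nondegenerate and that $n$ is large.

**Proposition 1.** *Let $\delta$ be as in Lemma 3 and $T=\lceil Cn^4\log n\rceil$, with $C$ large enough. Any two profiles with $\operatorname{osc}(y_0-y'_0)<\delta/2$ merge by time $T$ with probability at least $c$.*

*Proof.* Call period $t$ a *bottleneck* if, for every site $j$, every path to $j$ that does not step in period $t$ has value at least $y_T(j)+\delta/2$ in (3). Let $B$ be the number of bottlenecks.

Normalize so that $0\le y'_0-y_0<\delta/2$. Then $y'_T<y_T+\delta/2$. If $t$ is a bottleneck, all optimal paths for both solutions must step in period $t$. In that case $y'_T-y_T$ is the constant $y'_t(t)-y_t(t)$, and the states have merged. It suffices to bound $\mathbb P(B\ge1)$ from below.

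Let $\mathcal G$ be the event in Lemma 3. Let $\gamma$ be an optimal path for $y_T(i)$, with $N$ steps. Let $\mathcal A_t$ be the event that $\mathcal G$ holds, $\gamma$ steps in period $t$, $D_t\ge d+2\delta$ and $D'_t\le d+\delta$. By Lemma 3,
$$\sum_t\mathbb E[\mathbb 1(\mathcal A_t)/N]\ge\tfrac c2\,\mathbb P(D\le d+\delta)=:c_1>0.$$

On $\mathcal A_t$, the path $\gamma$ remains optimal under $\mathbf D^{(t)}$, and $y_T(i)$ falls by at least $\delta$. There are two cases.

- $\|g_T-g^{(t)}_T\|_1>\delta/2$.
- $\|g_T-g^{(t)}_T\|_1\le\delta/2$. Then every $y_T(j)$ falls by at least $\delta/2$, while paths that do not step in period $t$ keep their cost. So $t$ is a bottleneck for $\mathbf D^{(t)}$. Since $\gamma$ steps at every bottleneck of $\mathbf D^{(t)}$, we also have $B(\mathbf D^{(t)})\le N$.

In the first case use $N\ge cT/n$, Markov's inequality and Lemma 2. This gives
$$c_1\le\frac n{cT}\cdot\frac{12S\sqrt{T\log n}}\delta+\sum_t\mathbb E\left[\frac{\mathbb 1(t\text{ is a bottleneck for }\mathbf D^{(t)})}{B(\mathbf D^{(t)})}\right].$$
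Each $\mathbf D^{(t)}$ has the law of the original sequence, so the last sum equals $\mathbb P(B\ge1)$. The first term is at most $c_1/2$ when $C$ is large. **Q.E.D.**

*Upper bound.* Join each extreme profile to the zero profile by a line segment, and cut each segment into $\lceil2S/\delta\rceil$ equal parts. This produces $O(n^2)$ pairs of profiles at distance less than $\delta/2$. Distances never increase, so Proposition 1 applies to each pair in each successive block of $T$ periods. By a union bound, all pairs have merged after $O(\log n)$ blocks with probability at least $3/4$.

*Lower bound.* Choose $0<\epsilon<\min\{r_0,\mu-r_1\}$ and $\theta>0$ with $\phi=\mathbb Ee^{\theta(r_1+\epsilon-D)}<1$. A path over $(0,T]$ with $k$ waits is determined by its starting site and the lengths of its $k+1$ runs of steps. Hence
$$\mathbb E\sum_\gamma e^{-\theta(\operatorname{cost}(\gamma)-\epsilon N)}\le n\sum_{k\le T/n+1}(1-\phi)^{-(k+1)}.$$
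With probability at least $0.9$, every path therefore costs at least $\epsilon N-C(T/n+\log n)$.

On this event, both initial profiles $y_0(i)=\pm\epsilon\operatorname{dist}(i,0)$ satisfy $y_0-C(T/n+\log n)\le y_T\le y_0$. For $T\le cn^2$ and large $n$, the sign of $y_T(\lfloor n/2\rfloor)-y_T(0)$ then reveals which profile was used. The two laws are at distance at least $0.8$. **Q.E.D.**

### 4.5. Proof of Theorem 3

Rescale so that $\sigma=1$, and put $T_*=z^3/\sqrt n$. Define
$$G_1=2M_1^{S+\omega}-M_1^S-M_1^{S+2\omega},\qquad G_2=M_2^S-2M_1^S.$$
The upper bound has two phases. A large $G_1$ forces every profile to become nearly flat. A large $G_2$ then forces nearly flat profiles to merge.

**Proposition 2.** *For every constant $K\ge1$ there are $C$ and $c$ such that, with $T_1=\lceil CT_*(\log n)^{1/2}\rceil$ and $T_0=\lfloor cT_*(\log n)^{-3/2}\rfloor$, the following hold together with probability at least $3/4$ for large $n$.*

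*(A) The solutions started from the zero profile at levels $S$ and $S+2\omega$ have oscillation at most $4\omega$ up to time $2T_1$.*

*(B) $G_1(0,t)\ge K\omega$ for some $t\le T_1$.*

*(C) $G_2(T_1,t)\ge K\omega$ for some $t\in(T_1,2T_1]$.*

*(D) For a deterministic $N_0$, every path over $(0,T_0]$ with $|N-N_0|>n/20$ costs at least $M_1^S(0,T_0)+K\omega$.*

*Proof.* We first treat exponential demand.

*Statement (A).* Drive four processes with the same demands: stationary profiles at levels $S$, $S+\omega$ and $S+2\omega$, and the arrays of Lemma 5. Let $\mathcal E$ be the event that all four have oscillation at most $\omega$ up to time $n^3\ge2T_1$. Then $\mathbb P(\mathcal E^c)\le n^{-10}$. On $\mathcal E$, statement (A) holds even with $2\omega$, because the oscillation of the difference of two solutions never increases.

*Statements (B) and (C).* On $\mathcal E$, equation (3) and Lemma 5(a) give
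$$|M_1(s,t)-y_t(t)+y_s(s)|\le2\omega,\qquad|M_2^S(s,t)-a_t(t-1,t)+a_s(s-1,s)|\le2\omega,\tag{4}$$
where the first inequality holds at all three levels.

Let $G$ be $G_1$ or $G_2$, and let $\Delta_t$ be the corresponding linear combination of the processes $y_t(t)$ and $a_t(t-1,t)$. On $\mathcal E$, the increments of $\Delta$ are at most $8\omega$, and $\Delta_t-\Delta_s\le G(s,t)+8\omega$. The increments are always $O(n)$. By Lemmas 4 and 5, their mean is $(2+o(1))\omega^2/z^3$ for $G_1$ and $\Gamma$ for $G_2$. Both are at least $\eta^2n/z^3$.

Divide time into stages. A stage that begins at $s$ ends at the first $t$ with $G(s,t)\ge K\omega$. The stage lengths are i.i.d. Let $\pi$ be the probability that a stage lasts longer than $T_1$. The expected number of stages begun by time $T_1$ is at most $1/\pi$. On $\mathcal E$, each complete or incomplete stage raises $\Delta$ by at most $(K+16)\omega$. The event $\mathcal E^c$ contributes $o(1)$ to $\mathbb E[\Delta_{T_1}-\Delta_0]$. Therefore
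$$\eta^2nT_1/z^3\le(K+17)\omega/\pi.$$
For large $C$ this gives $\pi\le1/20$. So (B) and, by shift invariance, (C) each fail with probability at most $1/20$.

*Statement (D).* Put $\theta=\lambda\omega/n$, where $\lambda\ge38$ is a constant chosen below. Take $c=1/(2\lambda^3C_0^3)$. For large $n$, Lemma 6 then applies to all $k\le T_0/n+1$. Also $\chi=o(n)$ and $H\le\omega/2$.

Cut a path into pieces. A piece is *complete*, and the next one begins, as soon as its own counts satisfy $|N-\chi k|\ge n/40$. Throughout any piece, $|N-\chi k|\le n/30$.

Suppose a piece has its first opportunity in period $u$. Its $j$th step, if taken after $i$ waits, uses the demand $D_{u+j-1+ni}$. These periods are distinct for distinct pairs $(i,j)$ with $|j-\chi i|<n/2$. Completing this strip with independent variables gives an array as in Lemma 6, and the piece costs at least $W(N,k)-rN$.

Apply Markov's inequality and a union bound over at most $n^9$ triples $(u,N,k)$. Outside an event of probability $O(n^{-10})$, every piece satisfies
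$$\operatorname{cost}+Hk\ge\tfrac12r^2\theta\,|N-\chi(k+1)|-19\theta^{-1}\log n-H.$$
The right side is at least $-\omega$. For a complete piece it is at least $(\eta^2\lambda/100-1)\omega$, since $r\ge\eta$.

Now consider a whole path with $F$ complete pieces. By (2), $|k-T_0/(n+\chi)|\le F+2$. Summing over the pieces gives
$$\operatorname{cost}(\gamma)\ge-\frac{HT_0}{n+\chi}-2\omega+F\left(\frac{\eta^2\lambda}{100}-2\right)\omega.\tag{5}$$
If $F=0$, then $|N-N_0|\le n/40+2\chi\le n/20$, where $N_0=\chi T_0/(n+\chi)$. Choose $\lambda$ so that $\eta^2\lambda/100-2\ge K+140$.

Since $S/z-r=H$, Lemma 4 gives $r-\rho\ge H/n-Cn/z^3$. Together with (4) and $nT_0/z^3=o(\omega)$, this yields
$$\mathbb EM_1^S(0,T_0)\le-\frac{HT_0}{n+\chi}+4\omega.$$
Let $Z=M_1^S(0,T_0)+HT_0/(n+\chi)+2\omega$. Always $Z\ge-T_0$, and by (5) $Z\ge0$ outside an event of probability $O(n^{-10})$. Hence $\mathbb EZ^+\le7\omega$ and $\mathbb P(Z>140\omega)\le1/20$. When $Z\le140\omega$, inequality (5) implies (D). The total failure probability for (A)–(D) is at most $3/20+o(1)$.

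*Case (ii).* We use the theorem of Komlós et al. (1976): the first $m$ partial sums of i.i.d. centered variables with unit variance and a finite moment generating function near zero can be coupled with a standard Gaussian random walk so that they differ by at most $C\log m$ with probability $1-o(1)$. Applying it twice couples the demands with mean-one exponentials $E_t$ so that
$$\max_{t\le n^3}\Big|\sum_{u\le t}(D_u-\mu)-\sum_{u\le t}(E_u-1)\Big|\le C\log n$$
with probability $1-o(1)$.

A step costs $D_u-\mu+z/n$ in the given system and $E_u-1+z/n$ in the exponential system with level $n-z$. A path within $(0,2T_1]$ has $O(T_1/n)$ runs of consecutive steps. Its two costs therefore differ by $O(n^{1/2-3\eta}\log^{3/2}n)\le\omega$, at each of the three levels. This changes the oscillations in (A) by at most $2\omega$, and the margins in (B)–(D) by at most $4\omega$. The exponential case with $K+4$ in place of $K$ completes the proof. **Q.E.D.**

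We now take $K=25$ and work on the event of Proposition 2.

*Upper bound.* Let $t$ be as in (B). Let $N$ and $N'$ be the step counts of geodesics attaining $M_1^S(0,t)$ and $M_1^{S+2\omega}(0,t)$. Evaluating both paths at level $S+\omega$ shows that $G_1(0,t)\le\omega(N'-N)/n$. Hence $N'-N\ge25n$.

By Lemma 1(a), every level-$S$ geodesic over $(0,t]$ then meets every level-$(S+2\omega)$ geodesic. The same is true over any longer interval starting at 0. By Lemma 1(b) and (A), every level-$S$ solution has oscillation at most $6\omega$ at all times in $[T_1,2T_1]$.

Now let $t$ be as in (C). For any solution, every optimal path over $(T_1,t]$ costs at most $M_1^S(T_1,t)+12\omega$. If two such paths did not meet, we would have $G_2(T_1,t)\le24\omega$, contrary to (C). So Lemma 1(b), with $\delta=0$, gives $y_t(j)-y_t(i)\le y'_t(j)-y'_t(i)$ for all solutions $y,y'$ and all sites $i,j$. All states have thus merged, and $t_{\rm coup}\le2T_1$.

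*Lower bound.* Let $\hat y_0$ equal 0 within distance $n/8$ of site 0, equal $25\omega$ within distance $n/8$ of $n/2$, and be linear in between. Its slopes are $o(1)$, so it is a valid profile. Write $M=M_1^S(0,T_0)$.

For the solution started from zero, an optimal path to site $\lfloor N_0\rfloor$ costs at most $M+4\omega$ by (A). By (D), it starts where $\hat y_0=0$. Hence $\hat y_{T_0}(\lfloor N_0\rfloor)\le M+4\omega$.

Every path to site $\lfloor N_0+n/2\rfloor$ either starts where $\hat y_0=25\omega$ or falls under (D). The value of $\hat y_{T_0}$ there is thus at least $M+25\omega$.

So with probability at least $3/4$, the oscillation at time $T_0$ is at least $21\omega$ from $\hat y_0$ and at most $4\omega$ from the zero profile. The two laws are at distance at least $1/2$, and $t_{\rm mix}>T_0$. **Q.E.D.**

### 4.6. Connection with Prior Literature

Recursion (1) is min-plus linear. Path representations and coupling for such systems are classical (Baccelli et al. 1992, Mairesse 1997); Theorem 2 adds a bound that is polynomial in the dimension. Unrolled onto the plane, our paths are those of the directed percolation model of Seppäläinen (1998), which Draief et al. (2005) related to stores in tandem. Explicit stationary laws for exponential and geometric demand go back to Karlin and Scarf (1958) and Johansen (2001), and we claim no novelty for the law in Lemma 4.

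The closest mixing result we know is that of Schmid and Sly (2022). They used geodesics in a periodic environment to prove the exponent $3/2$ for the totally asymmetric exclusion process on a circle. Our exponent $5/2$ is its counterpart, because one sweep of the ring takes $n$ periods. Their theorem concerns a different process with exponential clocks.

Several other ideas are borrowed.

- Lemma 2 adapts the square-root bound on the influence of monotone functions, in the form used by O'Donnell and Servedio (2007). Dembin et al. (2024) also use perturbations of the weights to prove quantitative coalescence.
- Lemma 3 is in the spirit of van den Berg and Kesten (1993).
- Comparison with nearby stationary solutions follows Balázs et al. (2006).
- The arrays in Lemma 5 are points of the tropical positive Grassmannian (Speyer and Williams 2005). They range over a Gelfand–Tsetlin polytope of the kind studied by Rietsch and Williams (2019).
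- Lemma 6 uses the tilting argument of Rains (2000) and Emrah et al. (2020).
- The transfer to general demand follows Baik and Suidan (2005) and Bodineau and Martin (2005).

## 5. Concluding Remarks

A lost-sales base-stock system can take exponentially long to regenerate, yet it forgets its initial state in polynomial time. The exponential factor in earlier ergodicity bounds comes from waiting for regeneration.

Three questions remain. (a) For general demand and fixed $r\in(d,\mu)$, we have placed the exponent between 2 and 4. We expect $5/2$ for light-tailed demand, but have proved it only for exponential demand. (b) The logarithmic factors in Theorem 3 are probably unnecessary. (c) The proof of Lemma 2 needs little beyond a min-plus recursion with independent costs, so it may also help with ordering capacities and serial systems.

## Appendix: Proofs for Lemmas in §4

**Proof of Lemma 1.** (a) Lift both paths to $\mathbb Z$. Their difference changes by at most one per period, and they meet when it is a multiple of $n$. So the difference changes by less than $n$ if they never meet. The same holds up to their first meeting, and after their last. Between the first and last meetings, two geodesics have the same endpoints and hence the same number of steps.

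(b) Let the paths meet for the last time at time $u$ and site $v$. Let $N$ and $N'$ be their step counts afterwards. Exchanging their final portions in (3) gives
$$y_t(j)\le y_u(v)+y'_t(j)-y'_u(v)+\delta N'/n,\qquad y'_t(i)\le y'_u(v)+y_t(i)-y_u(v)-\delta N/n.$$
Add the two inequalities and use $N'-N<n$. **Q.E.D.**

**Proof of Lemma 2.** Fix a site $i$ and $x\in[0,S]$, and let $f=\mathbb 1(g_T(i)>x)$. For a period $t$, separate the paths in (3) that step in period $t$ from those that do not:
$$y_T(i)=\min\{A,\xi+a\},\qquad y_T(i-1)+x-r=\min\{B,\xi+b\}.$$
Here $\xi=y_{t-1}(t-1)+D_t-r$. The numbers $A$ and $B$ do not depend on $D_t$, and $a,b\in(-\infty,\infty]$ depend only on $D_{t+1},\dots,D_T$.

If $a\le b$, then $f=\mathbb 1(B<\min\{A,\xi+a\})$ is nondecreasing in $D_t$. If $a>b$, then $f=\mathbb 1(\min\{B,\xi+b\}<A)$ is nonincreasing in $D_t$. So there is a sign $\sigma_t$, *determined by the later demands alone*, such that $\sigma_tf$ is nondecreasing in $D_t$.

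Condition on the unordered pairs $\{D_t,D'_t\}$. Let $\varepsilon_t=1$ if $D_t$ is the larger member and $\varepsilon_t=-1$ otherwise, breaking ties with a fair coin. The $\varepsilon_t$ are independent fair signs. Revealing them in decreasing order of $t$ shows that the products $\sigma_t\varepsilon_t$ are too. Averaging over $\varepsilon_t$ gives $\mathbb E|f-f(\mathbf D^{(t)})|=2\mathbb E[\sigma_t\varepsilon_tf]$.

Put $X=\sum_t\sigma_t\varepsilon_t$ and $q=\mathbb Ef$. Since $\mathbb Ee^{\theta X}\le e^{\theta^2T/2}$, Jensen's inequality gives $\mathbb E[X\mid f=1]\le\sqrt{2T\log(1/q)}$ when $q>0$. Hence
$$\sum_t\mathbb E|f-f(\mathbf D^{(t)})|\le2q\sqrt{2T\log(1/q)}\le2\sqrt{2T\log n}\,(q+1/n).$$
Integrate over $x\in[0,S]$ and sum over $i$. The gaps sum to $S$, so the total is at most $4S\sqrt{2T\log n}$. **Q.E.D.**

**Proof of Lemma 3.** Put $q_0=\mathbb P(D=d)<1$ and $x=r_0-d$.

*Step 1: optimal paths take many steps.* A path with an opportunity in period $u$ that waits $J$ times uses $D_{u+Jn}$ for its next step. Consider the following rule.

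- If $q_0=0$, let $J$ be the first index with $D_{u+Jn}\le d+x/2$, and put $m=0$.
- If $q_0>0$, fix an integer $m>(\mu-d)/(xq_0)$. Let $J$ be the first index below $m$ with $D_{u+Jn}=d$, or $J=0$ if there is none.

Put $e=\mathbb ED_{u+Jn}-d$. In the second case, $e=(1-q_0)^{m-1}(\mu-d)$ and $\mathbb EJ\le(1-q_0)/q_0-m(1-q_0)^m$. In both cases, $1-e/x>\mathbb EJ\cdot q_0/(1-q_0)$. We can thus choose positive constants with
$$\beta_2\,\mathbb EJ<1,\qquad\frac{q_0}{1-q_0}<\beta_0<\beta_1<\beta_2(1-e/x).$$

Start a test path at site 0 and apply the rule for $N_1=\lfloor\beta_2T/n\rfloor$ steps, after which the path only waits. Insert $m$ extra waits after every $n$ steps. No demand is then inspected twice, so the applications of the rule are i.i.d. By the law of large numbers, with probability $1-o(1)$ the test path reaches $i=N_1\bmod n$ by time $T$, at cost $(e-(r-d)+o(1))N_1$.

A path with $N$ steps costs at least $-(r-d)N$. Also $\operatorname{osc}y_0<S$, $r-d\ge x$ and $S/(r-d)\le Cn$. Hence every optimal path for $y_T(i)$ has
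$$N\ge(1-e/x-o(1))N_1-Cn\ge\beta_1T/n.$$

*Step 2: many steps are expensive.* Call a step *expensive* if its demand is at least $d+2\delta$. Choose $\delta$ so that $q=\mathbb P(D<d+2\delta)$ satisfies $q/(1-q)<\beta_0$.

Fix a starting site, a number of steps $N$, and the set $E\subseteq\{1,\dots,N\}$ of expensive steps. Consider the greedy path that steps at once for indices in $E$, and otherwise waits until the demand is below $d+2\delta$. By induction on the steps, it uses no more waits than any path with these data. Its number of waits $k^*$ is a sum of $N-|E|$ independent geometric variables $G$ with mean $(1-q)/q>1/\beta_0$.

For small $\theta>0$ and then large $K$, we have $\phi=\mathbb Ee^{\theta(1-\beta_0G)}+e^{\theta(1-K)}<1$. The sum of $\mathbb Ee^{\theta(N-\beta_0k^*-K|E|)}$ over all data is $n/(1-\phi)$. So with probability $1-O(1/n)$, every path satisfies
$$N\le\beta_0k+K|E|+2\theta^{-1}\log n.$$
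Since $k\le T/n+1$, Step 1 gives $|E|\ge cN$ for every optimal path. **Q.E.D.**

**Proof of Lemma 4.** If a variable $V$ has unnormalized density $e^v$ on $[0,b]$, then $\min\{V,D\}$ has density
$$e^ve^{-v}+e^{-v}\int_v^be^w\,dw=e^{b-v}.\tag{6}$$
Given the most recent $L-1$ sales, let $b$ be $S$ minus their sum and apply (6) to $V=I_t$. This proves stationarity.

Under this law, $U=I/S$ has density on $[0,1]$ proportional to
$$(1-u)^{L-1}e^{Su}=e^{-(z-2)u}\psi(u),\qquad\psi(u)=((1-u)e^u)^{L-1}.$$
Extend $\psi$ by zero for $u>1$. Then $1-Lu^2\le\psi(u)\le1$ for all $u\ge0$. Since $L/z^2\to0$, the variable $zU$ has a uniformly exponential tail, and its moments converge to those of a mean-one exponential. Also $\mathbb EU\ge(z-2)^{-1}-6L(z-2)^{-3}$. These facts give the bounds on $\mathbb EI$.

The identity $L\rho=S-\mathbb EI$ gives the formula for $r-\rho$. The first two derivatives of $\mathbb EU$ in $S$ are the second and third cumulants of $U$. Therefore
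$$-L\rho''=2\operatorname{Var}U+S\,\mathbb E(U-\mathbb EU)^3=(2+o(1))\frac{z+S}{z^3}=(2+o(1))\frac n{z^3}.$$

Finally, $\mathbb P(I>\sqrt n)$ decays faster than any power of $n$. Given $I$, the partial sums of the sales are uniform order statistics on $[0,S-I]$. Hoeffding's inequality gives the oscillation bound. **Q.E.D.**

**Proof of Lemma 5.** In a period $t\equiv i\pmod n$, update the array by
$$a(i,j)\leftarrow\min\{a(i,j),\ a(i-1,j)+D_t-r\}\qquad(j\ne i-1,i),\tag{7}$$
keeping it symmetric and leaving all other entries unchanged. This is the dynamic program for two paths that never meet, so (a) holds. We now construct a stationary law.

*Step 1: the state space.* Consider arrays such that
$$a(i,k)+a(j,l)=\min\{a(i,j)+a(k,l),\ a(i,l)+a(j,k)\}\tag{8}$$
whenever $i,j,k,l$ are in cyclic order. We use the following standard fact, which is the min-plus form of the Ptolemy parametrization (Fomin and Zelevinsky 2003, §12.2; Speyer and Williams 2005). For any triangulation of the $n$-gon, arbitrary real values on its $2n-3$ sides and diagonals extend uniquely to a solution of (8).

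By (8), flipping one diagonal replaces one coordinate $v$ by a function of the others minus $v$. Flips connect all triangulations, so Lebesgue measure is the same in all these coordinate systems.

Let $\Omega$ be the set of solutions of (8), modulo additive constants, that satisfy
$$a(j,j+2)\ge a(j,j+1)-r\qquad(j\in\mathbb Z_n).\tag{9}$$
Put $w_j=a(j,j+1)-a(j-1,j)+2r$, so that $\sum_jw_j=2S$. Let $\nu_j$ be the probability law on $\Omega$ with density proportional to $e^{w_j}$. Step 3 shows that it is well defined.

*Step 2: update (7) maps $\nu_i$ to $\nu_{i+1}$.* Use a triangulation that contains the diagonal $(i-1,i+1)$. Fix all coordinates except $v=a(i,i+1)$. Entries that do not involve $i$ are then fixed. For $j\ne i-1,i,i+1$, equation (8) gives
$$a(i,j)=\min\{a(i-1,i)+a(i+1,j),\ a(i-1,j)+v\}-a(i-1,i+1).\tag{10}$$

Only the constraints $j=i-2$ and $j=i$ in (9) involve $v$. By (10), they reduce to conditions free of $v$ together with $v_-\le v\le v_+$, where
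$$v_-=a(i-1,i+1)-r,\qquad v_+=a(i-1,i)+a(i+1,i+2)-v_-.$$
Again by (10), update (7) simply replaces $v$ with $\min\{v,v_-+D_t\}$. By (6), it turns the density $e^v$ into $e^{v_-+v_+-v}$. That is, it turns $e^{w_i}$ into $e^{w_{i+1}}$.

We draw $a_0$ from $\nu_1$. Then $a_t$ has law $\nu_{t+1}$ modulo constants, and this is a rotation of $\nu_1$.

*Step 3: the law $\nu_1$.* For $1\le i<j\le n$, put $P(i,j)=a(i,j)+r(i+j)$, normalized so that $P(1,n)=0$. Let $m=n-2$. The triangulation whose diagonals all end at $n$ provides the coordinates
$$\alpha_l=P(l+1,n),\qquad\beta_l=S+P(l,l+1)-P(l,n)\qquad(1\le l\le m).$$
Set $\alpha_0=0$. Repeated use of (8) gives
$$P(i,j)=\alpha_{i-1}+\alpha_{j-1}-S+\min_{i\le l<j}(\beta_l-\alpha_l)\qquad(i<j<n).\tag{11}$$
Substituting into (9) shows that $\Omega$ is the polytope
$$0\le\alpha_1\le\dots\le\alpha_m,\qquad\beta_1\le\dots\le\beta_m\le S,\qquad\alpha_l\le\beta_l\ \text{ for all }l.$$
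Moreover $w_1=\beta_1$.

Given $\beta_1=Su$, the $\alpha_l$ are $m$ ordered uniform points on $[0,S]$, and $\beta_2,\dots,\beta_m$ are independent ordered uniform points on $[Su,S]$, conditioned on $\alpha_l\le\beta_l$ for all $l$.

Before this conditioning, suppose that $k$ of the $\alpha$-points lie below $Su$. Scan downward from $S$ to $Su$. The condition says that the $m-k$ other $\alpha$-points never outnumber the $m-1$ $\beta$-points. By the ballot theorem this has probability $k/m$. Averaging over $k$, the conditioning event has probability $u$. So $U_2=\beta_1/S$ has density proportional to
$$u(1-u)^{L-2}e^{Su}.$$

As in Lemma 4, $zU_2$ has a uniformly exponential tail, and $\mathbb E[1/U_2]=O(z)$. The conditioning thus inflates Hoeffding's bound by at most a factor $O(n)$ on average. With probability at least $1-n^{-20}$, all $\alpha_l$ and $\beta_l$ are within $C\sqrt{n\log n}$ of $rl$. Equation (11) and $P(i,n)=\alpha_{i-1}$ now give (b).

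*Step 4: the drift.* The update at site 1 leaves $w_3,\dots,w_n$ unchanged and rotates $\nu_1$ to $\nu_2$. So $w_2,\dots,w_n$ have a common mean under $\nu_1$, namely $S(2-\mathbb EU_2)/L$.

Each increment of $a_t(t-1,t)$ has the law of $w_n-2r$ under $\nu_1$, where $w_n=S-\alpha_m\in[0,S]$. With $U$ as in Lemma 4 and $u_j=\mathbb EU^j$, it follows that $\Gamma=S(2u_1-\mathbb EU_2)/L$.

Integration by parts gives
$$\mathbb EU_2=\frac{2u_1+Su_2}{1+Su_1},\qquad\frac1{1-\rho}=L\int_0^1(1-u)^{L-1}e^{Su}\,du.$$
Differentiating the second identity yields $-\rho''=(1-\rho)(2u_1^2-u_2)$. Therefore
$$\Gamma=\frac{S^2(2u_1^2-u_2)}{L(1+Su_1)}=\frac{-S^2\rho''}{L(1-\rho)(1+\mathbb EI)}.$$
By Lemma 4, $L(1-\rho)=(1+o(1))z$ and $1+\mathbb EI=(1+o(1))n/z$. This proves (c). **Q.E.D.**

**Proof of Lemma 6.** For $s>0$, let $Q_s(dx)=\frac s{1+s}e^{-sx}(\delta_0+dx)$, a probability law on $[0,\infty)$.

Consider a store whose leftover stock has law $Q_s$ and which receives an independent exponential delivery of rate $1+s$. Its on-hand stock is exponential with rate $s$. After a mean-one exponential demand, its sales are exponential with rate $1+s$. Its new leftover has law $Q_s$ and is independent of the sales. Thus i.i.d. deliveries of rate $1+s$ produce i.i.d. sales of the same rate.

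Put stores $0,\dots,k$ in series, each receiving the current sales of the previous one. Store 0 receives i.i.d. deliveries of rate $1+s$. Store $i$ has independent initial leftover $J_i$ and faces the demands $D_{i,j}$. Cumulative sales satisfy
$$O_{i,j}=\min\{O_{i,j-1}+D_{i,j},\ O_{i-1,j}+J_i\},\qquad O_{i,0}=0.$$
Hence $O_{k,N}\le W(N,k)+\sum_iJ_i$.

Draw the $J_i$ from $Q_{s+\theta}$. The factor $e^{\theta\sum_iJ_i}$ tilts their law to $Q_s$, under which $O_{k,N}$ is a sum of $N$ independent exponentials of rate $1+s$. Therefore
$$\log\mathbb Ee^{-\theta W(N,k)}\le\log\mathbb Ee^{\theta\sum_iJ_i-\theta O_{k,N}}=\int_s^{s+\theta}\varphi(x)\,dx,\qquad\varphi(x)=\frac{k+1}{x(1+x)}-\frac N{1+x}.$$

Since $r=1/(1+\kappa)$, we have $\varphi(\kappa)=H(k+1)-rN$ and $\varphi'(\kappa)=r^2(N-\chi(k+1))$. Also $\varphi''\le16(k+1)/\kappa^3$ on $[\kappa/2,\infty)$. Take $s=\kappa$ if $\varphi'(\kappa)\le0$, and $s=\kappa-\theta$ otherwise. Taylor's theorem gives
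$$\int_s^{s+\theta}(\varphi(x)-\varphi(\kappa))\,dx\le-\tfrac12\theta^2|\varphi'(\kappa)|+\tfrac83(k+1)\theta^3/\kappa^3,$$
and the last term is at most 3. **Q.E.D.**
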